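# Optimal Competitive Differences for Learning-Augmented Online Optimization with Ramp Constraints

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A dispatch algorithm that uses machine-learned advice should never cost more than a trusted baseline, should nearly match good advice, and must obey ramp limits. Chen (2024) gave an algorithm that is 1-competitive with the baseline when its ramp limit is enlarged by a factor $1+\epsilon$. He bounded its competitive difference with respect to the advice by $O(\epsilon^{-3})$, assuming a fixed affine cost and advice that is never costlier than the baseline.

In the first part of this work, we remove both assumptions and improve the bound to $O(\epsilon^{-1})$. We allow time-varying convex costs, given known bounds on the distance and the per-step cost gap between the policies. As in Chen's dispatch model, there are no switching costs and the algorithm plays convex combinations of the policies. In this model we determine the optimal competitive difference exactly. It stays finite even if the advice uses the entire ramp limit. We also show that the competitive difference of Chen's algorithm is unbounded in general, which answers his open question.

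In the second part, we allow $N$ advice algorithms, each leaving its own small amount of ramp capacity unused. We determine the optimal competitive difference up to absolute constants. With a common small augmentation $\epsilon$, its order is $\log(N+1)/\epsilon$. A three-generator example shows that leaving the convex hull of the policies cannot improve this order.

# Chapter 1. INTRODUCTION

## 1.1 Motivation

Generators can change their output only at a limited rate. An operator who follows a learned policy ADV therefore cannot return at once to a trusted policy ROB when the advice fails. For the same reason, an operator who stays near ROB is slow to benefit when the advice is good.

We ask how much must be lost relative to the advice if the operator's cumulative cost may never exceed that of ROB. We also ask which policies must leave ramp capacity unused for this loss to be independent of the horizon.

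## 1.2 Related Work

### Online Optimization with Ramp Constraints

Badiei, Li and Wierman [1] and Shi, Lin and Fahmy [13] study ramp-constrained online optimization against the offline optimum. Feldkord and Meyer auf der Heide [8] use speed augmentation in the related mobile server problem. Our benchmark is instead a given collection of policies.

### Learning-Augmented Algorithms

The closest work is Chen's thesis [6], whose model we extend. Its Algorithm 2 moves toward ADV whenever past savings cover the worst-case cost of returning to ROB. That algorithm is 1-competitive with ROB [6, Proposition 4]. Its competitive difference with respect to ADV is $O(\epsilon^{-3})$ if ADV is at least as cheap as ROB at every step [6, Theorem 1]. The thesis asks whether the difference stays bounded without this hypothesis. We know of no later improvement for this problem.

The thesis also contains an $\Omega(\epsilon^{-2})$ calculation, in which the cost gap grows linearly for order $1/\epsilon$ steps. On a fixed bounded plant this cannot happen once $\epsilon$ is small, so the calculation does not conflict with our upper bound. Theorem 3 identifies the regime in which it gives the correct order.

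When movement is penalized rather than constrained, Li, Yang, Wierman and Ren [11] keep a learned policy within a multiplicative factor of a trusted one.

### Online Learning and Lookahead

Kapralov and Panigrahy [10] obtain almost no regret to one expert by making its weight a monotone function of a running score. Daniely and Mansour [7] extend this method to switching costs and apply it repeatedly to combine algorithms. Zhang, He, Jiang and Lu [14] treat unbounded cost gaps with lookahead, losing $O(1)$ to one expert and $O(\sqrt{T\log T})$ to the other. These results concern switching costs or no movement restriction, and their second guarantee grows with $T$.

We use several ideas from this literature:

- The monotone score and repeated combination come from [10, 7].
- The benefit of seeing the current loss is the be-the-leader principle of Kalai and Vempala [9]; see also [2, 4].
- Entropy updates with one learning rate per expert are due to Bubeck, Devanur, Huang and Niazadeh [3].
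- Halving and random-loss adversaries are standard [5].

When all policies have the same ramp limit, an upper bound of order $1/\epsilon$ is a short consequence of these tools. The exact value, the characterization for unequal limits, and the dispatch lower bounds need the further arguments given here. A static relative of our problem is the smoothing of the maximum function, studied by Samakhoana and Grimmer [12].

## 1.3 Our Contributions

Let $C$ bound the per-step cost gap between policies, and let $D$ bound their distance. The *headroom* $\delta_i$ of policy $i$ is its unused ramp capacity divided by $D$. Policy $0$ is ROB, and we assume $\delta_0>0$ and $0\le\delta_i<1$. Chen's setting has $\delta_0=\delta_1=r\epsilon/D$, where $r$ is the ramp limit of the policies. Except in Theorem 6, optimality is among algorithms that play convex combinations and are 1-competitive with ROB.

In the first part, we find the exact optimal competitive difference for one advice algorithm (Theorems 1 and 2). In Chen's setting it is
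$$C\sum_{k\ge1}\Big(1-\frac{kr\epsilon}{D}\Big)_+\ \le\ \frac{CD}{2r\epsilon},$$
however often the cheaper policy changes. If ADV has no headroom, it is $C(1/\delta_0-1)$. We also treat slowly varying cost gaps (Theorem 3) and answer Chen's question in the negative (Proposition 1).

In the second part, we take $N$ advice algorithms with $\delta_1\le\dots\le\delta_N$ and all headrooms at most $1/4$. The optimal competitive difference is then
$$\Theta\left(C\left[\frac{\ln(1+\delta_1/\delta_0)}{\delta_1}+\max_{2\le k\le N}\frac{\ln k}{\delta_k}\right]\right)$$
with absolute constants, where the first fraction means $1/\delta_0$ if $\delta_1=0$ (Theorem 4). Thus one advice algorithm may use the entire ramp limit, but two may not.

For a common headroom $\delta$, the leading term is $C\ln N/(4\delta)$ as $\delta\to0$ and then $N\to\infty$ (Theorem 5). For small $\epsilon$, the order $\log(N+1)/\epsilon$ is optimal among all feasible online algorithms (Theorem 6).

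## 1.4 Notation

We write $x_+=\max\{x,0\}$ and $\operatorname{clip}(x)=\min\{1,x_+\}$. For probability vectors, $p(A)=\sum_{i\in A}p_i$ and $\operatorname{TV}(p,q)=\frac12\|p-q\|_1$. The vector $e_i$ puts all its weight on index $i$. A maximum over the empty set is $0$.

# Chapter 2. RAMP-CONSTRAINED OPTIMIZATION WITH ONE ADVICE ALGORITHM

We first set up the model for any number of advice algorithms. We then give an algorithm for a single one and show that its guarantee is optimal. The last two sections return to the lower-bound calculation and the open question in [6].

## 2.1 Model and Preliminaries

There are $N+1$ policies with decisions $X_t^0,\dots,X_t^N$ in a normed space $\mathbb R^n$. Policy $0$ is ROB. When $N=1$, policy $1$ is called ADV. All policies and the algorithm start at the same point.

At time $t\ge1$, the algorithm sees a convex cost $f_t$ and the current decisions of the policies. Their costs $\ell_{t,i}=f_t(X^i_t)$ are finite. The algorithm chooses a probability vector $p_t$ and plays
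$$\mathsf{ALG}_t=\sum_i p_{t,i}X_t^i,\qquad\text{subject to}\qquad \|\mathsf{ALG}_t-\mathsf{ALG}_{t-1}\|\le\rho .$$
It therefore satisfies every convex constraint that all policies satisfy. By convexity, its cost is at most $\langle p_t,\ell_t\rangle$.

The algorithm knows constants $0<r_i\le\rho$ and $C,D>0$ such that, for all $t,i,j$,
$$\|X_t^i-X_{t-1}^i\|\le r_i,\qquad \|X_t^i-X_t^j\|\le D,\qquad |\ell_{t,i}-\ell_{t,j}|\le C.$$
The headrooms are $\delta_i=(\rho-r_i)/D$, and we write $\boldsymbol\delta=(\delta_0,\dots,\delta_N)$. Throughout, $\delta_0>0$ and every $\delta_i<1$.

### Application to Energy Dispatch

A *dispatch instance* uses the $\ell_\infty$ norm and a fixed affine cost. Decisions must lie in a box and meet a demand $\mathbf 1^Tx=s_t$, and all policies do so. Section 2.3 of [6] is the case of dispatch instances with $N=1$, $r_0=r_1=r$ and $\rho=(1+\epsilon)r$. There one may take $D$ to be the longest side of the box and $C$ the range of the cost on it.

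Our upper bounds hold in the general model, and all our lower bounds use dispatch instances.

### Objectives

An algorithm is *1-competitive with ROB* if $\sum_{t\le T}(f_t(\mathsf{ALG}_t)-\ell_{t,0})\le0$ on every instance and for every $T$. Its *competitive difference* is the supremum of $\sum_{t\le T}(f_t(\mathsf{ALG}_t)-\ell_{t,i})$ over $i\ge1$, horizons $T$, and instances with the given parameters.

Let $R^*\ge0$ be the infimum of the competitive difference over 1-competitive algorithms. We consider deterministic algorithms. Against an oblivious adversary this loses nothing, since the mean decision of a randomized algorithm is feasible and costs at most its expected cost.

A weight sequence $(p_t)$ *has headroom* $\alpha$ if the point $\sum_ip_{t,i}X^i_t$ moves by at most $\rho-D\alpha$ per step. Headroom $0$ is ramp feasibility. The next lemma extends [6, Lemma 1].

**Lemma 1.** *Let $y_t=\sum_ip_{t,i}X_t^i$. For either choice of $s\in\{t-1,t\}$,*
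$$\|y_t-y_{t-1}\|\le\rho-D\langle\boldsymbol\delta,p_s\rangle+D\operatorname{TV}(p_t,p_{t-1}).$$

*Proof of Lemma 1.* Let $s'$ be the other element of $\{t-1,t\}$. Then
$$y_t-y_{t-1}=\sum_ip_{s,i}(X_t^i-X_{t-1}^i)+\sum_i(p_{t,i}-p_{t-1,i})X_{s'}^i.$$
The first sum has norm at most $\sum_ip_{s,i}r_i=\rho-D\langle\boldsymbol\delta,p_s\rangle$. The second is $\operatorname{TV}(p_t,p_{t-1})$ times a difference of two points in the convex hull of the $X^i_{s'}$. This hull has diameter at most $D$. □

## 2.2 Competitive Difference With Respect to Advice

### An Algorithm That Is 1-Competitive with ROB

Fix $a\in(0,1)$ and $b\in[0,1)$. Put $h(\lambda)=(1-\lambda)a+\lambda b$ and $\kappa=1-(b-a)_+$. Define a *ladder* of weights by
$$\Lambda_0=0,\qquad \Lambda_{k+1}=\min\{1,\ \Lambda_k+h(\Lambda_k)/\kappa\}. \tag{2.1}$$
Set
$$\Gamma(a,b)=\sum_{k\ge1}(1-\Lambda_k),\qquad G(a,b)=\int_0^1\frac{d\lambda}{a+b\lambda}.$$
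Thus $G(a,b)=\ln(1+b/a)/b$ for $b>0$, and $G(a,0)=1/a$. Solving (2.1) in two special cases gives
$$\Gamma(a,a)=\sum_{k\ge1}(1-ka)_+\in\Big[\frac1{2a}-1,\ \frac1{2a}\Big],\qquad \Gamma(a,0)=\sum_{k\ge1}(1-a)^k=\frac1a-1. \tag{2.2}$$

**Lemma 2.** *We have $\Lambda_{k+1}-\Lambda_k\le\max\{h(\Lambda_k),h(\Lambda_{k+1})\}$, with equality if $\Lambda_{k+1}<1$. Moreover, $\Gamma(a,b)\le G(a,b)$.*

*Proof of Lemma 2.* Let $\Delta=\Lambda_{k+1}-\Lambda_k$. Then $\kappa\Delta\le h(\Lambda_k)$, with equality if $\Lambda_{k+1}<1$. If $b\le a$, then $\kappa=1$ and $h$ is nonincreasing, which gives the first claim. If $b>a$, then $h$ is increasing and the relation reads $\Delta\le h(\Lambda_k)+(b-a)\Delta=h(\Lambda_{k+1})$.

Now suppose $\Lambda_{k+1}<1$, so that $\Delta$ is the maximum of $h$ on $[\Lambda_k,\Lambda_{k+1}]$. Since $h(\lambda)\ge(1-\lambda)(a+b\lambda)$,
$$1-\Lambda_{k+1}\le\int_{\Lambda_k}^{\Lambda_{k+1}}\frac{1-\lambda}{h(\lambda)}\,d\lambda\le\int_{\Lambda_k}^{\Lambda_{k+1}}\frac{d\lambda}{a+b\lambda}.$$
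Summing over these $k$ proves the second claim. □

The algorithm keeps a score for the advice and climbs one rung for every $C$ units of score.

> **Algorithm 1: Ladder Algorithm**
>
> **Data:** ladder parameters $a,b$ and gap bound $C$.
>
> Set $S_0=0$ and $\lambda_0=0$. For $t=1,2,\dots$:
>
> 1. Observe a gap $c_t\in[-C,C]$.
> 2. Set $S_t=(S_{t-1}+c_t)_+$.
> 3. Output $\lambda_t=\Lambda_{\lceil S_t/C\rceil}$.

**Lemma 3.**

*(i) For every input sequence and all $1\le s\le T$,*
$$\sum_{t=1}^T\lambda_tc_t\ge0,\qquad \sum_{t=s}^T(1-\lambda_t)c_t\le C\,\Gamma(a,b).$$
*Also, $|\lambda_t-\lambda_{t-1}|\le\max\{h(\lambda_{t-1}),h(\lambda_t)\}$ for every $t$.*

*(ii) Let $(u_t)$ and $(v_t)$ be online weight sequences with headrooms $\alpha\ge a$ and $\beta\ge b$. Run Algorithm 1 on $c_t=\langle u_t-v_t,\ell_t\rangle$, and put $p_t=(1-\lambda_t)u_t+\lambda_tv_t$. Then $(p_t)$ has headroom $\min\{\alpha-a,\beta-b\}$, and*
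$$\sum_{t=1}^T\langle p_t-u_t,\ell_t\rangle\le0,\qquad\sum_{t=s}^T\langle p_t-v_t,\ell_t\rangle\le C\,\Gamma(a,b).$$

*Proof of Lemma 3.* (i) The function $\varphi(x)=\Lambda_{\lceil x/C\rceil}$ is nondecreasing on $[0,\infty)$. Hence, whichever way the score moves,
$$\lambda_t(S_t-S_{t-1})\ge\int_{S_{t-1}}^{S_t}\varphi .$$
We have $c_t\le S_t-S_{t-1}$. This inequality is strict only if $S_t=0$, in which case $\lambda_t=0$. Therefore
$$\lambda_tc_t\ge\int_{S_{t-1}}^{S_t}\varphi,\qquad(1-\lambda_t)c_t\le\int_{S_{t-1}}^{S_t}(1-\varphi).$$
Both bounds telescope. The first sums to $\int_0^{S_T}\varphi\ge0$, and the second to at most $\int_0^\infty(1-\varphi)=C\,\Gamma(a,b)$.

Since $|S_t-S_{t-1}|\le C$, the rung index changes by at most one. Lemma 2 then bounds $|\lambda_t-\lambda_{t-1}|$.

(ii) We have $|c_t|\le C$, and the cost bounds restate (i). The trajectories defined by $u$ and $v$ stay within distance $D$, so Lemma 1 applies to them as two policies. Choose $\sigma\in\{t-1,t\}$ to maximize $h(\lambda_\sigma)$. The combined point then moves by at most
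$$\rho-D[(1-\lambda_\sigma)\alpha+\lambda_\sigma\beta]+Dh(\lambda_\sigma)\le\rho-D\min\{\alpha-a,\beta-b\}.\qquad\square$$

We denote the sequence $(p_t)$ in (ii) by $\operatorname{Mix}_{a,b}(u,v)$.

### Upper Bound on Competitive Difference

**Theorem 1.** *Let $N=1$. The algorithm $\operatorname{Mix}_{\delta_0,\delta_1}(e_0,e_1)$ obeys the ramp limit and is 1-competitive with ROB. On every time interval $[s,T]$,*
$$\sum_{t=s}^T\big(f_t(\mathsf{ALG}_t)-f_t(\mathsf{ADV}_t)\big)\le C\,\Gamma(\delta_0,\delta_1).$$
*If $r_0=r_1=r$ and $\rho=(1+\epsilon)r$, the right side is at most $CD/(2r\epsilon)$. If $r_1=\rho$, it equals $C(1/\delta_0-1)$.*

*Proof of Theorem 1.* The constant sequence $e_i$ has headroom $\delta_i$. Apply Lemma 3(ii), the inequality $f_t(\mathsf{ALG}_t)\le\langle p_t,\ell_t\rangle$, and (2.2). □

### Lower Bound on Competitive Difference

Lemma 1 gives a speed at which the weights may always be changed. For a lower bound, we need an instance in which they cannot be changed faster. We obtain one by making the policies oscillate at full speed.

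For a set $A$ of policies, let
$$\kappa_A=1-\max_{i\in A,\,j\notin A}(\delta_i-\delta_j)_+ .$$

**Lemma 4.** *For any $N$ and any parameters, there is a plant with ten generators, a fixed linear cost and constant demand on which an adversary can repeat the following procedure.*

*It names two sets $A,A'$ of policies and plays finitely many preparation steps with $\ell_t=0$. It then plays any number of locked steps. In each locked step it chooses $\ell_t\in[0,C]^{N+1}$ freely, and every ramp-feasible algorithm satisfies*
$$p_t(B)-p_{t-1}(B)\le\langle\boldsymbol\delta,p_{t-1}\rangle/\kappa_B\qquad\text{for }B\in\{A,A'\}. \tag{2.3}$$

*Proof of Lemma 4.* We describe five generators. Each has a partner of equal capacity whose output is that capacity minus the output of the first. Total output is therefore constant.

Let $r_{\min}=\min_ir_i$. One generator has output $z\in[0,r_{\min}]$, and the cost of the plant is $Cz/r_{\min}$. Policy $i$ sets $z=\ell_{t,i}r_{\min}/C$, which always respects its ramp limit. If $r_{\min}>D$, we replace $r_{\min}$ by $D$ in this paragraph, so that the distance bound holds too.

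Each $B\in\{A,A'\}$ has two generators, indexed by $j\in\{0,1\}$, of capacity $\rho+D$. In *formation*, policy $i$ sets generator $j$ to
$$\rho+D\kappa_B\mathbf 1[i\in B]-r_i\mathbf 1[t\equiv j \bmod 2].$$
This respects the capacities and ramp limits. Two policies on the same side of $B$ differ by at most $D|\delta_i-\delta_{i'}|\le D$. If $i\in B$ and $i'\notin B$, they differ by $D\kappa_B$ or by $D(\kappa_B+\delta_i-\delta_{i'})$. Both numbers lie in $[-D,D]$.

During preparation, the policies set $z=0$. They reach formation by linear interpolation in sufficiently small steps, which preserves the distance bound. They are in formation from the last preparation step onward.

In each locked step, all policies raise one of the two generators belonging to $B$. The algorithm's output on that generator changes by
$$D\kappa_B\big(p_t(B)-p_{t-1}(B)\big)+\rho-D\langle\boldsymbol\delta,p_{t-1}\rangle.$$
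This must be at most $\rho$, which gives (2.3). □

On this plant the cost of the algorithm is exactly $\langle p_t,\ell_t\rangle$.

**Theorem 2.** *For $N=1$, we have $R^*=C\,\Gamma(\delta_0,\delta_1)$.*

*Proof of Theorem 2.* Theorem 1 gives the upper bound. For the lower bound, lock $A=\{1\}$ and $A'=\{0\}$, and write $\lambda_t=p_{t,1}$. Here $\kappa_A$ is the constant $\kappa$ of (2.1) for $(a,b)=(\delta_0,\delta_1)$.

In the first locked step, give ROB cost $0$ and ADV a small cost $\gamma>0$. All earlier costs were zero, so 1-competitiveness forces $\lambda=0$.

For the next $K$ steps, give ROB cost $C$ and ADV cost $0$. The map $\lambda\mapsto\lambda+h(\lambda)/\kappa$ is increasing. By (2.3) and induction, the weight on ADV in the $k$-th of these steps is at most $\Lambda_k$. The difference with respect to ADV is therefore at least
$$C\sum_{k=1}^K(1-\Lambda_k)-\gamma.$$
Let $K\to\infty$ and $\gamma\to0$. □

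## 2.3 Competitive Difference With Slowly Varying Cost Gaps

Let $c_t=\ell_{t,0}-\ell_{t,1}$ and $c_0=0$. The $\Omega(\epsilon^{-2})$ calculation in [6] uses only a bound $\bar c$ on the change in $c_t$ per step. We can match that order even when $c_t$ itself is unbounded.

**Theorem 3.** *Let $N=1$, $\delta_0=\delta_1=\delta\le1/4$ and $C\in(0,\infty]$. On instances with $|c_t-c_{t-1}|\le\bar c$ for a known $\bar c>0$, the optimal competitive difference of a 1-competitive algorithm lies between $\frac3{64}B$ and $\frac12B$, where*
$$B=\min\{C/\delta,\ \bar c/\delta^2\}.$$

*Proof of Theorem 3.* Theorem 1 gives $C/(2\delta)$. To obtain $\bar c/(2\delta^2)$, we first modify both policies so that they agree whenever the gap is large. Put $K=2\bar c/\delta$ and
$$\lambda_t^-=\operatorname{clip}(c_t/K),\qquad\lambda_t^+=\operatorname{clip}(1+c_t/K).$$
Each of these weights changes by at most $\delta/2$ per step. They satisfy $\lambda^-_tc_t\ge0$ and $(1-\lambda^+_t)c_t\le0$. The gap between them is
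$$c'_t=(\lambda_t^+-\lambda_t^-)c_t=(1-|c_t|/K)_+\,c_t\in[-K/4,K/4].$$

Run Algorithm 1 on $(c'_t)$ with $a=b=\delta/2$ and gap bound $K/4$. Call its output $\theta_t$, and put weight $\lambda_t=(1-\theta_t)\lambda^-_t+\theta_t\lambda_t^+$ on ADV. Then $|\lambda_t-\lambda_{t-1}|\le\delta/2+|\theta_t-\theta_{t-1}|\le\delta$, so Lemma 1 gives ramp feasibility. By Lemma 3(i),
$$\sum_{t\le T}\lambda_tc_t\ge\sum_{t\le T}\theta_tc'_t\ge0,\qquad \sum_{t\le T}(1-\lambda_t)c_t\le\sum_{t\le T}(1-\theta_t)c'_t\le\frac K{4\delta}=\frac{\bar c}{2\delta^2}.$$

For the lower bound, use the plant of Lemma 4 with gap bound $C'=\min\{C,\bar c/\delta\}$. In locked steps $k=0,1,\dots,\lfloor1/\delta\rfloor$, choose the gap $k\delta C'-\gamma$, where $0<\gamma<\delta C'$. These gaps are admissible.

As in Theorem 2, the weight on ADV in step $k$ is at most $k\delta$. Letting $\gamma\to0$ gives the lower bound $C'\sum_kk\delta(1-k\delta)$. At least $1/(4\delta)$ indices have $k\delta\in[1/4,3/4]$, and each contributes at least $3C'/16$. □

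## 2.4 Competitive Difference of Chen's Algorithm

Let $W_t=\sum_{s\le t}(\ell_{s,0}-f_s(\mathsf{ALG}_s))$ be the savings over ROB, denoted $\Delta C_t$ in [6]. Algorithm 2 of [6] plays the largest ramp-feasible $\lambda_t$ with $g(\lambda_t,\mathsf{ADV}_t,\mathsf{ROB}_t)\le W_t$. Here $g$ is the worst-case future excess over ROB when the algorithm returns to ROB as fast as the subsequent dispatches allow.

We use two facts about this algorithm:

- It maintains $W_t\ge0$ [6, Proposition 4].
- We have $g=0$ whenever $\|\mathsf{ADV}_t-\mathsf{ROB}_t\|_\infty\le r\epsilon$, because $\mathsf{ROB}_{t+1}$ can then be reached in one step.

**Proposition 1.** *Let $r_0=r_1=r$, $\rho=(1+\epsilon)r$ and $\delta=r\epsilon/D\in(0,1)$. There is a dispatch instance on which the difference between Algorithm 2 of [6] and ADV grows linearly in $T$.*

*Proof of Proposition 1.* We use the plant of Lemma 4. The following cycle starts and ends with $W=0$ and both policies at the same point.

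First, run the construction of Theorem 2 with $K=1$ and $\gamma=(1-\delta)C/2$. The difference with respect to ADV increases by at least $(1-\delta)C/2$. The savings become some $W\in[0,C]$.

Second, bring the policies back to a common point using steps of zero cost. Neither quantity changes.

Third, let $m=\lceil1/\epsilon\rceil$. For $m$ steps, give ADV cost $W/m$ and ROB cost $0$, moving only the cost generator and its partner. The policies are at distance at most $r/m\le r\epsilon$, so $g=0$. Following ADV is ramp feasible and keeps the savings nonnegative, so the algorithm plays $\lambda=1$ throughout. Its savings fall to $0$, while its difference with respect to ADV is unchanged.

Finally, ADV rejoins ROB. The cycle has bounded length, so repeating it proves the claim. □

# Chapter 3. RAMP-CONSTRAINED OPTIMIZATION WITH SEVERAL ADVICE ALGORITHMS

With several advice algorithms, Lemma 1 allows a new strategy. The algorithm can hold weight on an expensive policy with large headroom in order to move faster among the others. We show that this does not improve the worst-case order.

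## 3.1 Model and Preliminaries

We keep the model of Section 2.1 and number the advice algorithms so that $\delta_1\le\dots\le\delta_N$.

We use the weighted entropy update of [3], applied after the current loss is seen. Given a set $J$ of policies, rates $\eta_i>0$ and a positive prior $q_0=\pi$ on $J$, set
$$q_{t,i}=q_{t-1,i}\exp\big(\eta_i(\nu_t-\ell_{t,i})\big),\qquad i\in J. \tag{3.1}$$
The number $\nu_t\in[\min_i\ell_{t,i},\max_i\ell_{t,i}]$ is chosen so that the weights sum to one. It exists by continuity.

**Lemma 5.** *For every $j\in J$ and every $T$,*
$$\sum_{t\le T}\big(\langle q_t,\ell_t\rangle-\ell_{t,j}\big)\le\frac{\ln(1/\pi_j)-1}{\eta_j}+\sum_{i\in J}\frac{\pi_i}{\eta_i}.$$
*Moreover, $\operatorname{TV}(q_t,q_{t-1})\le C\sum_i\eta_iq_{t-1,i}$. If all rates equal $\eta$, then $\operatorname{TV}(q_t,q_{t-1})\le\eta C/4$.*

*Proof of Lemma 5.* Let $P(q)=(\ln(1/q_j)-1)/\eta_j+\sum_iq_i/\eta_i$. This is nonnegative, because $\ln(1/x)-1+x\ge0$. By (3.1), $q_{t-1,i}\ge q_{t,i}(1+\eta_i(\ell_{t,i}-\nu_t))$. Hence
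$$P(q_{t-1})-P(q_t)\ge(\nu_t-\ell_{t,j})+\sum_iq_{t,i}(\ell_{t,i}-\nu_t)=\langle q_t,\ell_t\rangle-\ell_{t,j}.$$
Summing gives the first claim. The second follows from $(q_{t-1,i}-q_{t,i})_+\le C\eta_iq_{t-1,i}$.

For equal rates, join $q_{t-1}$ to $q_t$ by the path $q_i(s)\propto q_{t-1,i}e^{-s\eta\ell_{t,i}}$, for $s\in[0,1]$. Its speed in $\ell_1$ is $\eta$ times the mean absolute deviation of $\ell_t$ under $q(s)$. That deviation is at most $C/2$, which gives the last claim. □

## 3.2 Competitive Difference With Unequal Headrooms

**Theorem 4.** *Let $N\ge1$ and suppose that all headrooms are at most $1/4$. Put*
$$M=\max_{2\le k\le N}\frac{\ln k}{\delta_k},\qquad Q=G(\delta_0,\delta_1)+M.$$
*Then $CQ/300\le R^*\le10\,CQ$. In particular, $R^*$ is finite if and only if at most one advice algorithm has zero headroom.*

### Upper Bound on Competitive Difference

*Proof of the upper bound in Theorem 4.* The case $N=1$ follows from Theorem 1 and Lemma 2. Let $N\ge2$, and assume $\delta_2>0$, since otherwise $Q=\infty$. We combine the policies in three stages.

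First, run (3.1) on $J=\{2,\dots,N\}$ with $\eta_k=\delta_k/(2C)$ and $\pi_k\propto1/(k(k-1))$. Then $\pi_k\ge k^{-2}$. Lemma 5 gives $\operatorname{TV}(q_t,q_{t-1})\le\langle\boldsymbol\delta,q_{t-1}\rangle/2$, so $q$ has headroom $\delta_2/2$ by Lemma 1. Its linearized cost $\sum_t\langle q_t,\ell_t\rangle$ exceeds that of any policy in $J$ by at most $4CM+2C/\delta_2$.

Second, let $v=\operatorname{Mix}_{\delta_2/4,\,0}(q,e_1)$. By Lemma 3, it has headroom $\min\{\delta_2/4,\delta_1\}\ge\delta_1/4$. It loses nothing to $q$ and at most $4C/\delta_2$ to policy $1$.

Third, play $\operatorname{Mix}_{\delta_0,\,\delta_1/4}(e_0,v)$. This is ramp feasible and 1-competitive with ROB. It loses at most $CG(\delta_0,\delta_1/4)\le4CG(\delta_0,\delta_1)$ to $v$.

Since $1/\delta_2\le M/\ln2$, the competitive difference is at most
$$C\big(4G(\delta_0,\delta_1)+4M+4/\delta_2\big)\le10\,CQ.\qquad\square$$

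### Lower Bound on Competitive Difference

We use the plant of Lemma 4 and scale costs so that $C=1$. In each locked step, some set of policies *wins* and has cost $0$, while all others have cost $1$. The algorithm's *gain*, one minus its cost, is its weight on the winners. Since all headrooms are at most $1/4$, we have $1/\kappa_B\le4/3$ in (2.3).

**Lemma 6.** *Under the assumptions of Theorem 4, suppose that $k\ge2$ policies, possibly including ROB, have headroom at most $\bar\delta\in(0,1/4]$. Then $R^*\ge C\lfloor\log_2k\rfloor/(40\bar\delta)$.*

*Proof of Lemma 6.* Start with $2^{\lfloor\log_2k\rfloor}$ of these policies as candidates. In each stage, split the candidates into halves $A,A'$ and lock both. In every locked step, a fair coin decides which half wins.

Let $w$ be the weight outside $A\cup A'$ before a locked step, and put $\gamma=4\bar\delta/3\le1/3$. By (2.3), the conditional expected gain is at most
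$$\frac{1-w}2+\frac43\Big(\bar\delta+\frac w4\Big)\le\frac12+\gamma.$$

Let $H\ge1$ be an integer nearest to $1/(4\gamma)$. End the stage when one half leads by $H$ wins, and keep that half. The duration $\tau$ has mean $H^2$, and each policy kept gains $(\tau+H)/2$. By optional stopping, the algorithm's expected excess cost over the kept half is at least
$$\frac H2-\gamma H^2\ge\frac1{16\gamma}-\frac\gamma4\ge\frac5{144\gamma}\ge\frac1{40\bar\delta}.$$

The last candidate was kept in every stage. Hence some finite realization has excess at least $\lfloor\log_2k\rfloor/(40\bar\delta)$ over that candidate. For a 1-competitive algorithm, this candidate cannot be ROB. □

*Proof of the lower bound in Theorem 4.* Take a 1-competitive algorithm with finite competitive difference $R$. Apply Lemma 6 to policies $1,\dots,k$. If $\delta_k=0$ for some $k\ge2$, letting $\bar\delta\to0$ gives a contradiction. Otherwise, $\lfloor\log_2k\rfloor\ge\frac12\ln k$ gives $M\le80R$.

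Applying Lemma 6 to policies $0$ and $1$ gives
$$1/\max\{\delta_0,\delta_1\}\le40R. \tag{3.2}$$
If $\delta_1\le\delta_0$, then $G(\delta_0,\delta_1)\le1/\delta_0\le40R$, and we are done.

Suppose $\delta_1>\delta_0$. Put $\alpha=4\delta_0/3$ and $\beta=4\delta_1/3\le1/3$. Lock $\{0\}$ and $\{1\}$, and count only locked steps. Let $\xi_t=1$ if policy $1$ alone wins step $t$, and $\xi_t=-1$ if ROB alone wins. Choose these signs independently with mean $-\beta$.

Let $Z_t=\sum_{s\le t}\xi_s$, and let $W_t$ be the savings over ROB. The two guarantees of the algorithm say that
$$W_t\ge(Z_t-R)_+ . \tag{3.3}$$

Before step $t$, let $\lambda$ be the weight on policy $1$, and let $w$ be the weight on policies $2,\dots,N$. By (2.3), each locked weight rises by at most $\alpha+\beta\lambda+w/3$. The savings change by $p_{t,1}$ if $\xi_t=1$, and by $p_{t,0}-1$ otherwise. In both cases,
$$W_t-W_{t-1}\le(\lambda+w/2)(\xi_t+\beta)+\alpha.$$
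The factor $\lambda+w/2$ is fixed before $\xi_t$ is drawn. Thus $W_t-\alpha t$ is a supermartingale with bounded increments.

Let $H=\lceil R+1/\beta\rceil$, and let $\tau$ be the first time that $Z_t\in\{-1,H\}$. This time has finite mean. Wald's identity gives $-\beta\,\mathbb E\tau=\mathbb EZ_\tau\ge-1$, so $\mathbb E\tau\le1/\beta$. With $\theta=(1+\beta)/(1-\beta)$, the martingale $\theta^{Z_t}$ gives
$$\Pr[Z_\tau=H]=\frac{\theta-1}{\theta^{H+1}-1}\ge2\beta\,\theta^{-(H+1)}.$$
By optional stopping and (3.3),
$$\frac\alpha\beta\ge\mathbb EW_\tau\ge(H-R)\Pr[Z_\tau=H]\ge2\,\theta^{-(H+1)}.$$

Now $\ln\theta\le3\beta=4\delta_1$ and $H+1\le R+1/\beta+2\le R+5/(4\delta_1)$. Taking logarithms and using (3.2),
$$G(\delta_0,\delta_1)\le\frac{\ln(2\delta_1/\delta_0)}{\delta_1}\le4R+\frac5{\delta_1}\le204R.$$
Hence $Q\le284R$. □

## 3.3 Competitive Difference With Equal Headrooms

### The Leading Constant

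Let $\mu_N$ be the expected maximum of $N$ independent standard Gaussians. It is classical that $\mu_N/\sqrt{2\ln N}\to1$; see [5].

**Theorem 5.** *If all headrooms equal $\delta$, then*
$$R^*\le\frac{C(\ln N+4)}{4\delta}.$$
*For each fixed $N\ge2$, we have $\liminf_{\delta\to0}\delta R^*/C\ge\mu_N^2/8$. The latter quantity is $(1+o(1))\frac14\ln N$ as $N\to\infty$.*

*Proof of Theorem 5.* Run (3.1) on the advice algorithms with a uniform prior and $\eta=4\delta/C$. By Lemmas 1 and 5, the sequence $q$ has headroom $0$ and loses at most $C\ln N/(4\delta)$ to each of them. Playing $\operatorname{Mix}_{\delta,0}(e_0,q)$ gives 1-competitiveness and adds at most $C/\delta$.

For the lower bound, set $C=1$ and fix an integer $m\ge1$. Play $L$ independent blocks. In each block, lock a uniformly random set of policies and its complement. After preparation, toss a fair coin to choose one of the two sets, and let it win for $m$ steps.

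The expected weight on the winners at the end of preparation is $1/2$. By (2.3), this weight rises by at most $\delta$ per step. The expected gain in a block is therefore at most $m/2+\delta m(m+1)/2$.

Over all blocks, advice algorithm $i$ gains $m(L+Y_i)/2$, where the $Y_i$ are independent sums of $L$ fair signs. Hence
$$R^*\ge\frac m2\,\mathbb E\max_{1\le i\le N}Y_i-\frac{L\delta m(m+1)}2.$$

Take $L=\lfloor(\mu_N/(2\delta(m+1)))^2\rfloor$ and let $\delta\to0$. The variable $\max_iY_i/\sqrt L$ has second moment at most $N$. By the central limit theorem and uniform integrability, its mean tends to $\mu_N$. Thus
$$\liminf_{\delta\to0}\delta R^*\ge\frac m{m+1}\cdot\frac{\mu_N^2}8.$$
Let $m\to\infty$. □

### Lower Bound for Arbitrary Online Algorithms

We now allow the algorithm to play any feasible dispatch, whether or not it is a convex combination of the policies.

**Theorem 6.** *Consider three generators with capacities $(2,3,4)$ and cost $f(x)=x_2+2x_3$, starting at full output. Let the $N+1$ policies have ramp limit $1$ and the algorithm have ramp limit $1+\epsilon$, where $0<\epsilon\le10^{-4}$.*

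*Every feasible online algorithm can be forced to exceed the cost of some policy by*
$$\lfloor\log_2(N+1)\rfloor\Big(\frac1{96\epsilon}-67\Big).$$
*Consequently, the optimal competitive difference on this plant, among all feasible algorithms that are 1-competitive with ROB, is $\Theta(\log(N+1)/\epsilon)$.*

*Proof of Theorem 6.* Start with $2^{\lfloor\log_2(N+1)\rfloor}$ candidate policies. Each stage begins at $(2,3,4)$ and splits the candidates into halves $A$ and $A'$. All other policies follow $A$. The demand is always the common total output of the policies.

All policies first move to $(1,2,3)$. Next, $A$ plays $(2,1,2)$ and $A'$ plays $(1,2,2)$. Let $y$ be the algorithm's dispatch in this second step. Its ramp limit gives $y_3\ge2-2\epsilon$.

- If $y_2\ge3/2$, then $f(y)\ge11/2-4\epsilon$, while $A$ has cost $5$. Keep $A$.
- If $y_2<3/2$, play one more step, with $A$ at $(2,2,2)$ and $A'$ at $(2,3,1)$. The algorithm's dispatch $z$ has total output $6$, with $z_1\le2$ and $z_2\le5/2+\epsilon$. Thus $f(z)=12-2z_1-z_2\ge11/2-\epsilon$, while $A'$ has cost $5$. Keep $A'$.

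In either case, the algorithm's current cost exceeds that of the kept half by at least $3/8$.

Let $m=\lfloor1/(48\epsilon)\rfloor$. For $2m$ steps, all policies alternately subtract and add $(1,1,1)$, which is feasible. In such a step, let $v$ be the algorithm's displacement minus that of the policies.

The entries of $v$ sum to zero. They lie in $[-2\epsilon,\epsilon]$ on upward steps and in $[-\epsilon,2\epsilon]$ on downward steps. The cost gap therefore changes by at most $|v_2+2v_3|=|v_3-v_1|\le3\epsilon$. It stays at least $1/4$, so these steps contribute at least $m/2$.

Finally, all policies play $(2,2,2)$, $(2,3,3)$ and $(2,3,4)$. The last demand forces the algorithm back to full output.

A stage has at most six steps outside the oscillation, and $0\le f\le11$ on the box. The excess over the kept half is thus at least $m/2-66\ge1/(96\epsilon)-67$. Summing over the stages proves the lower bound against the last candidate.

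This bound is positive, so for a 1-competitive algorithm the last candidate is not ROB. The matching upper bound is Theorem 5 with $C=11$, $D=4$ and $\delta=\epsilon/4$. □

## 3.4 Discussion and Future Work

For one advice algorithm, a loss independent of the horizon needs spare ramp capacity only in the trusted policy. By (2.2), letting the advice use the full limit exactly doubles the optimal loss relative to equal headrooms, when $1/\delta_0$ is an integer. With several advice algorithms and headrooms at most $1/4$, a target loss $R$ requires the $k$-th smallest advice headroom to be of order at least $C\ln k/R$.

Several questions remain. We have not found the exact value of $R^*$ for $N\ge2$. For algorithms that leave the convex hull, we have matched the order only for equal headrooms. Finally, we do not treat switching costs or advice that violates capacity constraints, so Conjecture 1 of [6] is not addressed.
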